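\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MAE}{\mathrm{MAE}}

\title{A Short Proof of the Corrected Utility-Privacy Trade-off\\ for Differentially Private Truth Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowd sensing systems combine reports from users who differ in reliability and may not trust the server. Li et al.\ (2018) let each user add Gaussian noise with an exponentially distributed variance, and state a range of noise levels for which truth discovery is both accurate and locally private. This paper gives a short analysis of their mechanism. The privacy half of their theorem follows in a few lines, with the original constant, because the noise on each record is Laplace. The utility half is false as printed, so we prove a corrected version. It keeps the original $S^2$ term, where $S$ is the number of users, with its constant, and it gives a failure probability exponentially small in $S$. The proof consists of one invariant and one union bound. Like the original argument, it takes the number of objects to be large. Counterexamples show why each of the other corrections is needed.
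\end{abstract}

\section{Introduction}

Measurements collected from mobile devices vary widely in quality. Truth discovery handles this by alternating two steps: it averages the reports with weights, and then favors the users who are close to that average. Since the reports can be sensitive, Li et al.~\cite{li} have every user perturb them before submission. Their main result \cite[Theorem 4.9]{li} joins a utility theorem \cite[Theorem 4.3]{li} to a privacy theorem \cite[Theorem 4.8]{li}.

\textbf{Concerns with the Existing Proof}. The utility proof in \cite{li} reduces the error to distances between all pairs of users, derives the density and two moments of the resulting variable, and treats one noise level separately. It applies a sum inequality to quantities that the weights need not decrease with, and it treats overlapping pairs as independent. The privacy proof splits the range of the noise variance and uses a bound on a ratio of shifted Gaussian densities, although that ratio is unbounded. The privacy statement is nevertheless true. The utility statement is not, so the main theorem cannot be proved exactly as printed.

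\textbf{Proposed Proof}. For utility, we observe that the iteration keeps the weights ordered by true variance, except possibly for the two best users. For $r\ge3$, the $r$-th best user therefore holds at most $1/r$ of the total weight, and a union bound finishes the proof. For privacy, we average over the secret variance first, which leaves the ordinary Laplace mechanism. We need no pairwise distances, no convolution density or its moments, no exceptional noise level, and no splitting of the variance range.

\textbf{Contributions}. The results are as follows.
\begin{itemize}
\item We prove the privacy theorem of \cite{li} at full strength.
\item We prove the utility theorem with three corrections. The weights start equal, a miscalculated accuracy threshold is replaced, and three additive terms are removed from the bound on the noise level. The statement is false if any one of these corrections is omitted.
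\item We make explicit that the number of objects must be large, which the proof in \cite[Eq.~(10)]{li} assumes but its statement omits. We give no rate, and we do not know whether this restriction is necessary. Appendix~\ref{app:finite} proves a weaker bound for any number of objects.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:method} set up the model and the tools. Section~\ref{sec:analysis} contains the proof and Section~\ref{sec:counter} the counterexamples. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Definition}\label{sec:problem}

We use the model analyzed in \cite{li}. There are $S$ users and $N$ objects with true values $\theta_n$. User $s$ observes $x_n^s$ and submits $\hat x_n^s$, where
\[
x_n^s=\theta_n+\zeta_n^s,\qquad \hat x_n^s=\mathcal M(x_n^s)=x_n^s+\xi_n^s .
\]
Each user has an error variance $\sigma_s^2$, exponential with rate $\lambda_1$, and a secret noise variance $\delta_s^2$, exponential with rate $\lambda_2$. These $2S$ variances are independent. Given them, all the variables $\zeta_n^s\sim\mathcal N(0,\sigma_s^2)$ and $\xi_n^s\sim\mathcal N(0,\delta_s^2)$ are independent. The \emph{noise level} is $c=\lambda_1/\lambda_2$. A truth discovery algorithm $\mathcal A$ returns $x^*$ on the original data and $\hat x^*$ on the perturbed data, and we write
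\[
\MAE=\frac1N\sum_{n=1}^N|x_n^*-\hat x_n^*| .
\]

\emph{The printed theorem}. For $c\ne1$ and $\beta\in[0,1]$, it is claimed in \cite{li} that $\Pr\{\MAE\ge\alpha\}\le\beta$ whenever
\begin{align}
\alpha&>\alpha_0:=\frac{2\sqrt2}{\sqrt{\lambda_1}(1-c)}\Big(\frac34-\frac{c(c+\sqrt c+1)}{\sqrt2(1+\sqrt c)}\Big),\label{eq:P1}\\
c&\le\lambda_1\sqrt\pi\Big(\frac{\alpha^2\beta S^2}{4\sqrt2}+\frac{\alpha^2\sqrt\pi}{8}+\alpha+\frac2{\sqrt\pi}\Big)-2,\label{eq:P2}
\end{align}
and that user $s$ has $(\epsilon,\delta)$-local differential privacy whenever
\begin{equation}\label{eq:P3}
c\ge\frac{\gamma_s^2}{2\lambda_1\epsilon\ln\frac1{1-\delta}} .
\end{equation}
Here $\Delta_s=\gamma_s/\lambda_1$ is the value chosen in \cite{li} for the largest distance between two possible records of user $s$. The formula given there for $\gamma_s$ plays no role, and we allow any $\gamma_s>0$.

\section{Methodology}\label{sec:method}

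This section describes the algorithm and the perturbation, and derives one formula for each.

\subsection{Truth Discovery}

On input $\{y_n^s\}$, the algorithm maintains nonnegative weights $p=(p_1,\dots,p_S)$, normalized to sum to $1$, and repeats two steps.

\smallskip\noindent\textbf{Aggregation}. Compute $z_n(p)=\sum_sp_sy_n^s$ for each object.

\smallskip\noindent\textbf{Weight Estimation}. Compute the losses $t_s(p)=\sum_n\ell(|y_n^s-z_n(p)|)$, and take new weights proportional to $f(t_s(p))$, where $f$ is nonincreasing.

\smallskip
The function $f$ may depend on the round and on the data, as it does in CRH~\cite{crh}. The distance is left unspecified in \cite{li}. We allow any continuous, strictly increasing $\ell\ge0$ of at most polynomial growth, such as the absolute or the squared loss. The algorithm stops by an arbitrary rule and returns $z(p)$.

We use the strong law of large numbers in its standard uniform form \cite[Theorem 2]{jennrich}. \emph{Let $X_1,X_2,\dots$ be i.i.d.\ random vectors, let $a$ range over a compact subset of a Euclidean space, and let $g$ be continuous with $\E\sup_a|g(X_1,a)|<\infty$. Then almost surely $\frac1N\sum_{n\le N}g(X_n,a)\to\E g(X_1,a)$ uniformly in $a$.}

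Let $p$ and $q$ be the final weights on the original and the perturbed data. Then
\begin{equation}\label{eq:diff}
x_n^*-\hat x_n^*=\sum_s(p_s-q_s)\zeta_n^s-\sum_sq_s\xi_n^s .
\end{equation}
Condition on the variances. For fixed $(p,q)$, the right side is a centered Gaussian, whose mean absolute value is $\sqrt{2/\pi}$ times its standard deviation. The uniform law with $a=(p,q)$ therefore gives, almost surely as $N\to\infty$,
\begin{equation}\label{eq:mae}
\frac\pi2\,\MAE^2=\sum_s(p_s-q_s)^2\sigma_s^2+\sum_sq_s^2\delta_s^2+o(1).
\end{equation}
Because the convergence is uniform, this holds even though $p$ and $q$ depend on the data.

\subsection{Perturbation Mechanism}

Averaging over the secret variance gives
\[
\E\,e^{it\xi_n^s}=\E\,e^{-t^2\delta_s^2/2}=\frac1{1+t^2/\kappa^2},\qquad\kappa=\sqrt{2\lambda_2}.
\]
Hence $\xi_n^s$ has the Laplace density $\frac\kappa2e^{-\kappa|x|}$. This is a classical identity \cite{andrews,ding}.

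\section{Theoretical Analysis}\label{sec:analysis}

We bound the noise level from above for utility and from below for privacy, and then combine the bounds.

\subsection{Utility Analysis}

\begin{definition}[$(\alpha,\beta)$-Utility]
The algorithm $\mathcal A$ has $(\alpha,\beta)$-utility under $\mathcal M$ if $\Pr\{\MAE\ge\alpha\}\le\beta$. As in the proof in \cite{li}, the probability is over both the data and the perturbation.
\end{definition}

\begin{theorem}\label{thm:utility}
Let $\mathcal A$ start from equal weights. If
\begin{equation}\label{eq:U}
\alpha\ge\sqrt{\frac{2(c+2)}{\lambda_1}}\qquad\text{and}\qquad c\le\lambda_1\sqrt\pi\,\frac{\alpha^2\beta S^2}{4\sqrt2}-2,
\end{equation}
then $\mathcal A$ has $(\alpha,\beta)$-utility for all sufficiently large $N$. Moreover, for every $\alpha>0$ and $S\ge2$,
\begin{equation}\label{eq:tail}
\limsup_{N\to\infty}\Pr\{\MAE\ge\alpha\}\le3^Se^{-(S-1)u},\qquad\text{where }u=\frac{\pi\lambda_1\alpha^2}{2(c+2)}.
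\end{equation}
\end{theorem}

The proof needs one lemma. For $S\ge2$ and a vector $v$ with sorted entries $v_{(1)}\le\dots\le v_{(S)}$, put
\[
\Phi(v)=\max_{1\le k<S}\frac{v_{(k+1)}}k .
\]
This function is positively homogeneous and nondecreasing in each entry.

\begin{lemma}\label{lem:rank}
Let the input errors $y_n^s-\theta_n\sim\mathcal N(0,v_s)$ be independent, with distinct variances $v_s>0$. Almost surely, for all large $N$, every weight vector $p$ reached from equal weights satisfies $\sum_sp_s^2v_s\le\Phi(v)$.
\end{lemma}

\begin{proof}
Number the users so that $v_1<\dots<v_S$. Let $K$ be the compact set of weight vectors with
\[
p_s\ge p_r\qquad\text{whenever }s<r\text{ and }r\ge3 .
\]
On $K$ we have $p_r\le1/r$ for $r\ge3$, and $p_rv_r\le v_2$ for $r\le2$. Thus $p_rv_r\le\Phi(v)$ for every $r$, and so $\sum_rp_r^2v_r\le\Phi(v)$. Equal weights lie in $K$, so it remains to show that an update cannot leave $K$.

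For fixed $p$, the residual $y_n^s-z_n(p)$ is a centered Gaussian with variance
\begin{equation}\label{eq:V}
V_s(p)=(1-2p_s)v_s+\sum_jp_j^2v_j .
\end{equation}
Let $s<r$ and $r\ge3$. On $K$ we have $p_s\ge p_r$ and $p_r\le1/3$, so
\[
(1-2p_s)v_s\le(1-2p_r)v_s<(1-2p_r)v_r ,
\]
that is, $V_s(p)<V_r(p)$. By the uniform law, $t_s(p)/N\to L(V_s(p))$ uniformly in $p$, where $L(V)=\E\,\ell(\sqrt V|Z|)$ and $Z\sim\mathcal N(0,1)$. Since $L$ is continuous and strictly increasing, $L(V_r(p))-L(V_s(p))$ has a positive minimum on $K$. Hence, for large $N$, we have $t_s(p)<t_r(p)$ for all $p\in K$ and all such pairs $(s,r)$. As $f$ is nonincreasing, the updated weights lie in $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Let $S\ge2$ and $m_s=\max(\lambda_1\sigma_s^2,\lambda_2\delta_s^2)$, so that $\sigma_s^2\le m_s/\lambda_1$ and $\sigma_s^2+\delta_s^2\le(1+c)m_s/\lambda_1$. Conditionally on the variances, Lemma~\ref{lem:rank} applies almost surely to both runs, with $v_s=\sigma_s^2$ and with $v_s=\sigma_s^2+\delta_s^2$. Using $(p_s-q_s)^2\le p_s^2+q_s^2$ in \eqref{eq:mae}, we get
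\[
\frac\pi2\,\MAE^2\le\sum_sp_s^2\sigma_s^2+\sum_sq_s^2(\sigma_s^2+\delta_s^2)+o(1)\le\frac{c+2}{\lambda_1}\,\Phi(m)+o(1).
\]
The event $\Phi(m)\ge u$ says that, for some $1\le k<S$, at least $S-k$ users have $m_s\ge ku$. The $m_s$ are independent with $\Pr\{m_s\ge x\}\le2e^{-x}$, and $k(S-k)\ge S-1$. Fatou's lemma and a union bound now give \eqref{eq:tail}:
\[
\limsup_{N\to\infty}\Pr\{\MAE\ge\alpha\}\le\Pr\{\Phi(m)\ge u\}\le\sum_{k=1}^{S-1}\binom Sk\big(2e^{-ku}\big)^{S-k}\le3^Se^{-(S-1)u}.
\]

Conditions \eqref{eq:U} read $u\ge\pi$ and $uS^2\beta\ge2\sqrt{2\pi}$. For $u\ge\pi$ and $S\ge2$, the function $uS^23^Se^{-(S-1)u}$ decreases in both variables, because its logarithmic derivatives $1/u-(S-1)$ and $2/S+\ln3-u$ are negative. It is therefore at most $36\pi e^{-\pi}<5<2\sqrt{2\pi}$, so the bound \eqref{eq:tail} is strictly below $\beta$.

For $S=1$, \eqref{eq:mae} gives $\frac\pi2\MAE^2\to\delta_1^2$, and the failure probability tends to $e^{-\pi\lambda_2\alpha^2/2}\le e^{-u}<1/u<\beta$.
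\end{proof}

Two comparisons show how much of the printed claim this retains. Appendix~\ref{app:threshold} checks the inequalities involved.

(1) The argument in \cite{li} assumes $\alpha>2\sqrt{2/\pi}\,\E Y$, where $Y^2=\sigma_1^2+\sigma_2^2+\delta_2^2$, and $\alpha_0$ is an incorrect evaluation of this quantity. The threshold in \eqref{eq:U} is at most its correct value, so the whole intended range of $\alpha$ is covered.

(2) For $c>1$, the printed condition \eqref{eq:P1} already implies $u\ge\pi$. For $S\ge2$ the bound \eqref{eq:tail} is then below $3\cdot7^{1-S}$, since $e^\pi>21$. So, with equal initial weights and large $N$, the printed constants are valid without change whenever $c>1$ and $\beta\ge3\cdot7^{1-S}$.

\subsection{Privacy Analysis}

As in \cite[Definitions 4.5 and 4.6]{li}, privacy concerns a single real-valued record.

\begin{definition}[$(\epsilon,\delta)$-Local Differential Privacy]
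The mechanism $\mathcal M$ is $(\epsilon,\delta)$-locally differentially private for user $s$ if, for all records with $|x^1-x^2|\le\Delta_s$ and all measurable $B\subseteq\mathbb R$,
\[
\Pr\{\mathcal M(x^1)\in B\}\le e^\epsilon\Pr\{\mathcal M(x^2)\in B\}+\delta .
\]
\end{definition}

\begin{theorem}\label{thm:privacy}
Let $\epsilon>0$, $0<\delta<1$ and $\Delta_s=\gamma_s/\lambda_1$. If \eqref{eq:P3} holds, then $\mathcal M$ is $(\epsilon,\delta)$-locally differentially private for user $s$.
\end{theorem}

\begin{proof}
Put $h=\ln\frac1{1-\delta}$ and $P_i=\Pr\{\mathcal M(x^i)\in B\}$. Condition \eqref{eq:P3} says $\kappa^2\Delta_s^2\le4\epsilon h$, so $\kappa\Delta_s\le2\sqrt{\epsilon h}\le\epsilon+h$. A shift by at most $\Delta_s$ changes the Laplace density by a factor of at most $e^{\kappa\Delta_s}\le e^\epsilon/(1-\delta)$. Hence $(1-\delta)P_1\le e^\epsilon P_2$, and so $P_1\le e^\epsilon P_2+\delta$.
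\end{proof}

\subsection{Utility-Privacy Trade-off}

The two bounds together give the corrected main theorem.

\begin{theorem}[Utility-Privacy Trade-off]\label{thm:main}
Let $\mathcal A$ start from equal weights, and let $\epsilon>0$, $0<\delta<1$ and $\alpha\ge\sqrt{2(c+2)/\lambda_1}$. If
\[
\frac{\gamma_s^2}{2\lambda_1\epsilon\ln\frac1{1-\delta}}\ \le\ c\ \le\ \lambda_1\sqrt\pi\,\frac{\alpha^2\beta S^2}{4\sqrt2}-2,
\]
then $\mathcal M$ is $(\epsilon,\delta)$-locally differentially private for user $s$, and $\mathcal A$ has $(\alpha,\beta)$-utility for all sufficiently large $N$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:privacy} to the left inequality and Theorem~\ref{thm:utility} to the right one.
\end{proof}

The qualitative conclusion of \cite{li} therefore stands: more users, or better data, allow more noise and hence stronger privacy.

\section{Counterexamples}\label{sec:counter}

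We now undo the three corrections one at a time. The first two examples apply to \emph{every} algorithm of Section~\ref{sec:method}, including CRH. Put $T=\sum_s\delta_s^{-2}$. By Cauchy--Schwarz, $\sum_sq_s^2\delta_s^2\ge1/T$ for all weight vectors $q$. So \eqref{eq:mae} and Fatou's lemma give, for every $\alpha>0$,
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\Pr\{\MAE\ge\alpha\}\ge\Pr\Big\{T<\frac2{\pi\alpha^2}\Big\}>0 .
\end{equation}

\smallskip\noindent\textbf{Effect of the Additive Terms}. Fix $S$, $c\ne1$, $\alpha>0$ and the privacy parameters, and take $\lambda_1$ large. Then \eqref{eq:P1}, \eqref{eq:P3} and the first condition of \eqref{eq:U} hold. Condition \eqref{eq:P2} holds for \emph{every} $\beta\in[0,1]$, even if only one of its last three terms in parentheses is kept. But for large $N$, utility fails for each $\beta$ below the positive probability in \eqref{eq:lower}. This refutes Theorems 4.3 and 4.9 of \cite{li} as printed.

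\smallskip\noindent\textbf{Effect of the Threshold}. Take $c=0.81$. Then $\alpha_0<0$, because $0.81\cdot2.71/(1.9\sqrt2)>3/4$. Fix $\lambda_1$, and let $\beta=1/2$ and $\alpha=S^{-3/4}$. For large $S$, both \eqref{eq:P1} and the second condition of \eqref{eq:U} hold. By subadditivity, $\E T^{3/4}\le S\,\E\,(\delta_1^2)^{-3/4}=O(S)$. Markov's inequality then shows that the lower bound in \eqref{eq:lower} is $1-O(S^{-1/8})$, which exceeds $\beta$ for large $S$.

\smallskip\noindent\textbf{Effect of the Initial Weights}. Use the squared loss and $f(t)=e^{-t}$, start with $p_1=2/3$, and make at least one update. Whenever $p_1\ge2/3$, \eqref{eq:V} gives $V_s(p)-V_1(p)\ge(v_s+v_1)/3$ for $s\ne1$. So $t_s(p)-t_1(p)\to\infty$ uniformly over such $p$, and every update gives user $1$ the weight $1-o(1)$ in both runs. By \eqref{eq:mae}, $\Pr\{\MAE\ge\alpha\}\to e^{-\pi\lambda_2\alpha^2/2}$ for every $S\ge2$. However, \eqref{eq:U} allows $\beta\to0$ as $S\to\infty$ with $\alpha$ fixed.

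\section{Related Work}\label{sec:related}

The mechanism, the model and the form of the trade-off are due to Li et al.~\cite{li}. So is the idea of evaluating the mean absolute error by the strong law. We know of no other proof or correction of their theorem. Other perturbation mechanisms for truth discovery appear in \cite{twolayer,sun}.

The ingredients of the privacy proof are known. The representation of the Laplace law as a Gaussian scale mixture appears in Andrews and Mallows~\cite{andrews}. Our derivation is the transform argument given by Ding and Blitzstein~\cite{ding}, and Lafferty and Roy~\cite{lafferty} use the representation for privacy noise. The density ratio bound is that of Dwork et al.~\cite{dwork}. Balle, Barthe and Gaboardi~\cite{balle} give the exact $(\epsilon,\delta)$ curve of the Laplace mechanism, which is sharper than what \eqref{eq:P3} requires. We only apply these facts to the mechanism of \cite{li}.

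On the utility side, the closest idea is the ``Anna Karenina principle'' of Meir et al.~\cite{meir}: for unbiased noise, a user's expected average squared distance to the others grows with that user's variance. For the squared loss, this corresponds to the first round of Lemma~\ref{lem:rank}. The lemma adds that the order, apart from the two best users, persists through all rounds for every nonincreasing weight rule. Xiao et al.~\cite{xiao} prove guarantees for a particular EM algorithm under a different model.

\section{Conclusions}\label{sec:conclusion}

The trade-off for this mechanism rests on two facts: the noise on a record is Laplace, and reweighting from equal weights keeps the users essentially in order of variance. The first gives the privacy theorem of \cite{li} unchanged. The second gives a corrected utility theorem, the printed one being false. Whether conditions \eqref{eq:U} suffice for every $N$ is left open.

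\appendix

\section{Any Number of Objects}\label{app:finite}

Neither appendix is used in the proof of Theorem~\ref{thm:main}. The next bound needs no assumption on how the weights are chosen, but it does not improve with $S$.

\begin{theorem}
For all $N$, $S$ and $\alpha>0$, and any initial weights,
\[
\Pr\{\MAE\ge\alpha\}\le4S\exp\Big(-\frac{\alpha\sqrt{\lambda_1/2}}{2+\sqrt c}\Big).
\]
\end{theorem}

\begin{proof}
Write $\|y\|=\frac1N\sum_n|y_n|$, and let $M$ be the largest of the $2S$ variables $\sqrt{2\lambda_1}\|\zeta^s\|$ and $\sqrt{2\lambda_2}\|\xi^s\|$. By \eqref{eq:diff}, $\MAE\le(2+\sqrt c)M/\sqrt{2\lambda_1}$. The Laplace identity applies to $\zeta_n^s$ as well as $\xi_n^s$, so each of these variables $X$ is an average of standard exponentials. Jensen's inequality gives $\E e^{X/2}\le2$, and hence $\E e^{M/2}\le4S$. Markov's inequality completes the proof.
\end{proof}

\section{Comparison of the Thresholds}\label{app:threshold}

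Put $\tau=(c+2)/\lambda_1$, so that the threshold in \eqref{eq:U} is $\sqrt{2\tau}$. The variable $Y^2/\tau$ is a convex combination of standard exponentials. Concavity of the square root gives $\E Y\ge\sqrt\tau\,\Gamma(3/2)=\sqrt{\pi\tau}/2$, that is, $2\sqrt{2/\pi}\,\E Y\ge\sqrt{2\tau}$.

For $c>1$ we have $c/(1+\sqrt c)\ge\sqrt c/(1+\sqrt c)\ge1/2$, and therefore
\[
\sqrt{\lambda_1}\,\alpha_0=\frac2{c-1}\Big(c^{3/2}+\frac c{1+\sqrt c}-\frac{3\sqrt2}4\Big)\ge2\,\frac{c^{3/2}-1}{c-1}=2\Big(\sqrt c+\frac1{1+\sqrt c}\Big)\ge2\sqrt{c+1}.
\]
Since $4(c+1)\ge2(c+2)$, it follows that $\alpha_0\ge\sqrt{2\tau}$.

\end{document}
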